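# Learning Speedups for Every Class Closed under Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Oliveira and Santhanam proved that, for the standard circuit classes, a learner that barely beats brute force can be turned into a sub-exponential time learner. They asked whether the assumptions on the class can be weakened. We show that closure under projections suffices, by a reduction that increases neither size nor depth. Below, $\mathfrak C$ is any class closed under projections, and learning is under the uniform distribution with membership queries.

**Learning Speedups.** If size-$s$ functions of $\mathfrak C$ on $\ell$ variables are learnable to error $\gamma$ in time $2^\ell/\ell^{\omega(1)}$, then size-$s$ functions on $n\le 2^\ell$ variables are learnable to error $\gamma+\ell^{-\omega(1)}$ in time $n^{O(\ell^2)}$. So non-trivial learners for $\mathfrak C[\mathsf{poly}]$ can be sped up to time $2^{n^\varepsilon}$ for every $\varepsilon>0$. No noise tolerance is assumed.

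**The Exact Exponent.** Let $k^*$ be the supremum of the $k\ge1$ for which general circuits of size $n^k$ are non-trivially learnable. For every $c\ge1$, the infimum of the $\lambda$ for which size $n^c$ is learnable in time $2^{O(n^\lambda)}$ equals $\min\{1,c/k^*\}$.

**Equivalences and a Dichotomy.** For $\mathfrak C[\mathsf{poly}]$, compression is equivalent to sub-exponential learning at the same error. Non-uniformly, the class either contains exponentially secure pseudorandom functions, or is learnable with advantage $2^{-n^\varepsilon}$ in time $2^{n^\varepsilon}$.

**Lower Bounds from One Size Bound.** If $\mathfrak C$ is a class of circuits, $k\ge1$ and $k'>k^2$, then a non-trivial learner for $\mathfrak C[n^{k'}]$ implies $\mathsf{BPE}\not\subseteq\mathfrak C[n^k]$.

## 1 Introduction

How expressive must a concept class be before a slow learning algorithm for it yields a fast one?

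We consider learners that query an unknown function on $\{0,1\}^n$ and output a circuit approximating it under the uniform distribution. Such a learner is *non-trivial* if it runs in time $2^n/n^{\omega(1)}$ and has inverse polynomial advantage. The Speedup Lemma of Oliveira and Santhanam [OS17] converts non-trivial learners for polynomial-size circuits into accurate learners running in time $2^{n^\varepsilon}$. It holds for the "typical" classes, such as $\mathsf{ACC}^0$, $\mathsf{TC}^0$, formulas and general circuits.

Their proof evaluates a Nisan–Wigderson generator inside the class, which costs extra layers of modular gates and a polynomial increase in size. It therefore gives no speedup for threshold circuits of a fixed depth, or for classes such as $\mathsf{AND}\circ\mathsf{OR}\circ\mathsf{MAJ}$. Nor does it give one from a learner for circuits of size $n^{1.01}$. Weakening the assumptions on the class is part of the first open problem in [OS17].

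We show that the class need only allow its inputs to be replaced by literals and constants, that is, be *closed under projections*.

**Lemma 1 (Speedup Lemma, Informal Version).** *Let $\mathfrak C$ be closed under projections. A non-trivial learner for size $s$ on $\ell$ variables yields a learner for the same size $s$ on $n$ variables, with essentially the same error, that runs in time $n^{O(\ell^2)}$. Hence non-trivial learners for polynomial size yield sub-exponential time learners, and non-trivial learners for sub-exponential size yield quasi-polynomial time learners for polynomial size. If $\mathfrak C$ is also closed under XOR, the error can be made $1/\mathsf{poly}(n)$.*

The last assertion recovers the lemma of [OS17]. Section 3.6 shows that closure under restrictions is not enough for the speedup, and that closure under projections is not enough to reduce the error.

### 1.1 Summary of Results

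**The Exact Exponent.** For general circuits, the factor $\ell^2$ improves to $\ell$. The speedup then matches a padding argument in the opposite direction.

**Theorem 1 (Optimal Speedup, Informal Version).** *For any one $k>1$, a non-trivial learner for circuits of size $n^k$ yields a learner for circuits of size $S\ge n$ that runs in time $2^{\tilde O(S^{1/k})}$. A smaller exponent than $1/k$ is possible only if some size $n^{k+\Omega(1)}$ is non-trivially learnable as well.*

**Equivalences and Pseudorandomness.** The reduction needs only a test that accepts the truth tables of the class and rejects noisy tables. Compression algorithms and natural properties supply such tests.

**Theorem 2 (Equivalences and Dichotomy, Informal Version).** *For a class closed under projections, non-trivial learning (with or without equivalence queries), average-case compression and sub-exponential learning achieve the same constant errors. Distinguishing the class from random functions is equivalent to learning it with advantage $2^{-n^\varepsilon}$ in time $2^{n^\varepsilon}$. Non-uniformly, this is possible exactly when the class contains no exponentially secure pseudorandom functions.*

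**Lower Bounds from One Size Bound.** The $\mathsf{BPE}$ lower bounds of [OS17] assume a learner for every polynomial size. One super-linear size already has a consequence.

**Theorem 3 (Lower Bounds, Informal Version).** *For a circuit class closed under projections, a non-trivial learner for size $n^{k^2+\varepsilon}$ implies that $\mathsf{BPE}$ has no circuits of size $n^k$ in the class.*

### 1.2 Related Work

#### 1.2.1 Learning Speedups

The lemma of [OS17] builds on Carmosino, Impagliazzo, Kabanets and Kolokolova [CIKK16], who obtained learners from natural proofs against classes containing $\mathsf{AC}^0[p]$. Pich [Pic20] gave a direct proof for general circuits. One of his versions turns a random-example learner for size $n^{10dk}$ on $n$ inputs into a weak query learner for size $n^{dk}$ on $n^d$ inputs. These arguments all use the generator of [NW94]. See [GNO26] for a recent survey.

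#### 1.2.2 Learning Weak Classes

Karchmer [Kar23] replaced the Nisan–Wigderson design by the cube underlying the $k$-party communication norm. He obtained learners running in time about $2^{n-n/k}$ for classes with cheap protocols. One step of our reduction is a hybrid argument on a cube of this kind.

Gheorghiu [Ghe26] learns DNFs and $\mathsf{AC}^0$ circuits agnostically by treating one block of variables at a time and using each round's predictions as labels for the next. This is the closest recursion to ours that we know. A related one reconstructs low-sensitivity functions [GNSTW16]. Gheorghiu's local procedures are designed to work on arbitrary labels, and the agnostic learners of [CIKK17] assume a noise-tolerant natural property. The learner we are given may fail when a single label is wrong. Handling this is the main difficulty.

#### 1.2.3 Lower Bounds from Learning

Theorem 3 follows the self-reducibility method of [IW01, TV07, FK09, OS17]. Chen, Rothblum, Tell and Yogev [CRTY20] used a length-efficient form of it to derive quasi-linear lower bounds from $2^{n/\mathsf{polylog}(n)}$-time algorithms. Our new ingredient is the speedup.

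### 1.3 Main Techniques

#### 1.3.1 Overview

**Hybrid Argument.** A test that separates the tables of $F$ from those of $G$ yields a function correlated with $F-G$, as in [NW94].

**Simulation by Gradient Steps.** Repeatedly adding such functions to $G$ makes it indistinguishable from $F$. This idea comes from [Imp95, TTV09], and we use the regret bound of [Zin03]. Testing the residual against one's own prediction also appears in [Ghe26].

**Nested Simulation.** We simulate the simulator, and continue to depth $R$. The property maintained at each depth is acceptance by the test.

#### 1.3.2 Sketch of Proofs

Let $f$ be the target. A random projection to $\ell$ variables picks out a cube of $2^\ell$ points, on which $f$ belongs to the class. Seen from one corner $x$, every other corner is $x$ with about a $1/\ell$ fraction of its coordinates, or more, overwritten by constants. The given learner thus reduces predicting $f(x)$ to predicting $f$ at points with fewer free coordinates. After $R=O(\ell\log n)$ rounds, so few coordinates are free that the values can be stored.

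This plan fails as stated. Predictions contain errors, and the learner promises nothing on a table with errors.

We therefore train a real-valued function $G$ to replace $f$, with two goals. First, the test derived from the learner should accept tables sampled from $G$ about as often as tables of $f$. This allows the recursion to continue on $G$, although $G$ is outside the class. Second, the hypothesis that the recursion returns for $G$ should correlate with $f$ about as well as it does with $G$. One regret bound handles a weighted sum of the two goals, and the losses add over the $R$ levels.

Lemma 1 and Theorem 2 follow by choosing the test. For Theorems 1 and 3, we first encode the $\ell$ variables with a good code, which reduces $R$ to $O(\log n)$.

## 2 Preliminaries and Notation

### 2.1 Functions and Classes

Boolean functions map $\{0,1\}^n$ to $\{\pm1\}$. For real-valued functions, let $\langle F,G\rangle=\mathbb E_xF(x)G(x)$, $\|F\|_2^2=\langle F,F\rangle$ and $\|F\|_1=\mathbb E_x|F(x)|$, with $x$ uniform. We set $\operatorname{sgn}(0)=1$, and $\operatorname{clip}$ truncates to $[-1,1]$.

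A *projection* is a map $\pi:\{0,1\}^\ell\to\{0,1\}^n$ whose output bits are constants or literals. A *class* $\mathfrak C$ consists of sets $\mathfrak C_n[s]$ of $n$-variable functions "of size at most $s$", increasing in $s$.

- It is *closed under projections* if $f\in\mathfrak C_n[s]$ implies $f\circ\pi\in\mathfrak C_\ell[s]$.
- It is *closed under XOR* if a product of $t$ functions of size $s$ has size $\mathsf{poly}(s,t)$.

$\mathsf{Circuit}$ denotes circuits of fan-in two. A statement about learning or testing $\mathfrak C[\mathsf{poly}]$ is asserted for each $\mathfrak C[n^k]$, by an algorithm that may depend on $k$.

### 2.2 Learners, Compression and Distinguishers

A *learner with error $\gamma$* has oracle access to $f$. For $f$ in the class, it outputs with probability at least $2/3$ a circuit $h$ with $\langle f,h\rangle\ge1-2\gamma$. Its *advantage* is $1/2-\gamma$, and its time bound holds for every oracle. *Weak* learning means advantage $n^{-a}$ for some $a$. *Strong* learning means error $n^{-a}$ for each $a$. Time $2^n/n^{\omega(1)}$ is called *non-trivial*, and so is a weak learner with this running time.

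A *compression algorithm with error $\gamma$* has the same guarantee, but reads the whole truth table, runs in time $2^{O(n)}$, and always outputs $o(2^n)$ bits.

A *distinguisher* is a randomized $2^{O(n)}$-time algorithm that accepts each table of the class with probability at least $2/3$, and a uniform table with probability at most $1/3$. A natural property of density $1/2$ gives one: accept with probability $2/3$ when the table lacks the property, and otherwise reject.

### 2.3 Concentration and Codes

By Hoeffding's inequality, the average of $L$ independent $[-1,1]$-valued variables exceeds its mean by $\nu$ or more with probability at most $e^{-\nu^2L/2}$.

By Spielman [Spi96], there are polynomial-time constructible circuits of size $O(\ell)$ computing codes $\{0,1\}^\ell\to\{0,1\}^{O(\ell)}$ of relative distance $\Omega(1)$.

## 3 Learning Speedups and Equivalences

### 3.1 Tests

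Throughout, $L=2^\ell$.

**Definition 1 (Tests).** Let $0<\beta\le1$. A random table $Y\in\{\pm1\}^L$ is *$\beta$-noisy* if its entries are independent and $\frac1L\sum_w|\mathbb EY_w|\le\beta$. A *$\beta$-test* for a set $\mathcal G$ of $\ell$-variable functions is a randomized circuit that accepts each table in $\mathcal G$ with probability at least $2/3$, and each $\beta$-noisy table with probability at most $2/5$.

A test need not accept tables that are merely close to $\mathcal G$.

**Lemma 2 (Algorithms give tests).** *Each of the following yields a test for $\mathcal G$ that is constructible in time $2^{O(\ell)}$.*

1. *Suppose a $2^{O(\ell)}$-time algorithm always outputs at most $B$ bits, and on each table in $\mathcal G$ outputs a circuit with error at most $\gamma$ with probability at least $2/3$. This gives a $\beta$-test for $\beta=1-2\gamma-\sqrt{2(B+3)/L}$, if this number is positive.*
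2. *A distinguisher is a $\frac1{8L}$-test.*

*Proof.* For (1), run the algorithm on $Y$ and accept if its output $h$ satisfies $\langle h,Y\rangle\ge1-2\gamma$. If $Y$ is $\beta$-noisy, every fixed $h$ has $\mathbb E\langle h,Y\rangle\le\beta$. By Hoeffding's inequality and a union bound over outputs, the acceptance probability is at most $2^{B+1}e^{-(B+3)}<1/3$.

For (2), a $\frac1{8L}$-noisy table is within statistical distance $\frac12\sum_w|\mathbb EY_w|\le\frac1{16}$ of uniform, and $\frac13+\frac1{16}<\frac25$. ∎

### 3.2 From Tests to Learners

Fix $n\ge\ell\ge1$, an integer $t\ge1$, and a code $\mathrm{Enc}:\{0,1\}^\ell\to\{0,1\}^m$ of relative distance at least $p>0$. The main case is $t=1$ with the identity code, where $p=1/\ell$. For a target $f$ on $n$ variables, let

$$\mathcal G(f)=\Big\{\,w\mapsto\prod_{j=1}^tf\big(\pi_j(\mathrm{Enc}(w))\big)\ :\ \pi_1,\dots,\pi_t\text{ projections}\Big\}.$$

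Let $D$ be a $\beta$-test for $\mathcal G(f)$, and let $0<\delta\le1$. Let $\kappa$ be the largest power of two that is at most $\delta/12$, and set

$$P=tL,\qquad R=\lceil p^{-1}\ln(en/\ell)\rceil,\qquad\Lambda=5/\kappa,\qquad K=\Lambda P/2 .$$

Let $\eta$ be the largest power of two that is at most $\kappa/(R(K+1)^2)$, and let $M=R/(\kappa\eta)$. Then $K$ and $M$ are integers, and $M=(PR/\delta)^{O(1)}$. A *soft function* is a map $\{0,1\}^n\to[-1,1]\cap\eta\mathbb Z$.

We first amplify $D$. Run it $O(\log(1/\kappa))$ times on the same table, and accept if at least $3/5$ of the runs accept. Each table in $\mathcal G(f)$ is now accepted with probability at least $1-\kappa^2$. For $\beta$-noisy $Y$, Markov's inequality shows that the original acceptance probability of $Y$ exceeds $8/15$ with probability at most $3/4$. So the amplified test accepts $Y$ with probability at most $3/4+\kappa^2\le4/5$. From now on, $D$ is the amplified test.

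**Random cubes.** Independently for each $i\in[n]$, choose a uniform $c_i\in[m]$ and uniform bits $z_{i,0},z_{i,1}$. The resulting *cube* $X:\{0,1\}^\ell\to\{0,1\}^n$ is given by

$$X(w)_i=z_{i,\,\mathrm{Enc}(w)_{c_i}}.$$

It is a projection composed with $\mathrm{Enc}$. Draw independent cubes $X_1,\dots,X_t$. A *position* is a pair $u=(j,w)$, and its *point* is $X_u=X_j(w)$. Number the positions $1,\dots,P$. For labels $y\in\{\pm1\}^P$, let $\Psi(y)\in\{0,1\}$ indicate that $D$ accepts the table $w\mapsto\prod_jy_{(j,w)}$.

For a soft function $F$, define

$$A(F)=\mathbb E\,\Psi(y),$$

where, given the cubes, the labels $y_u$ are independent with means $F(X_u)$. They are independent even if two points coincide. Since $f$ always produces a table in $\mathcal G(f)$,

$$A(f)\ge1-\kappa^2.\tag{1}$$

**Lemma 3 (Accepted functions have large norm).** *Every soft $G$ satisfies*

$$\|G\|_1+\Lambda(1-A(G))\ge\beta^{1/t}-\kappa .$$

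*Proof.* We may assume $\|G\|_1<\beta^{1/t}-\kappa$. Then $\|G\|_1\le(1-\kappa)\beta^{1/t}$, so $\|G\|_1^t\le(1-\kappa)\beta$.

Given the cubes, the table passed to $D$ has independent entries, whose average absolute mean is

$$Z=\frac1L\sum_w\prod_j|G(X_j(w))|.$$

For fixed $w$, the points $X_j(w)$ are independent and uniform, so $\mathbb EZ=\|G\|_1^t$. By Markov's inequality, $Z\le\beta$ with probability at least $\kappa$. In that case $D$ rejects with probability at least $1/5$. Hence $\Lambda(1-A(G))\ge1$. ∎

**Resets.** A *reset* is a map $\sigma:\{0,1\}^n\to\{0,1\}^n$ that overwrites some coordinates by constants and keeps the others. A random reset is *$p$-strong* if coordinates are overwritten independently, each with probability at least $p$.

**Lemma 4 (The cubes seen from one point).** *For every position $u$, one can sample $p$-strong resets $(\sigma_v)_{v\ne u}$ with the following property. If $x$ is uniform and independent of the resets, then $(x,(\sigma_v(x))_{v\ne u})$ has the distribution of $(X_u,(X_v)_{v\ne u})$.*

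*Proof.* Let $u=(j,w)$. In cube $j$, let $x_i=z_{i,\mathrm{Enc}(w)_{c_i}}$, and let $a_i$ be the other one of the two bits. Then $x$, $a$ and $c$ are independent and uniform.

For $v=(j,w')$, let $\sigma_v$ overwrite coordinate $i$ by $a_i$ exactly when $\mathrm{Enc}(w')_{c_i}\ne\mathrm{Enc}(w)_{c_i}$. These events are independent over $i$, and each has probability at least $p$. For $v$ in another cube, let $\sigma_v$ be the constant map with value $X_v$. ∎

For soft $F$ and $G$, define a random *difference function* $d:\{0,1\}^n\to\{-1,0,1\}$ as follows. Choose a uniform position $u$, resets as in Lemma 4, and coins for $D$. Also choose independent thresholds $\theta_v$, uniform among the odd multiples of $\eta/2$ in $(-1,1)$. Put

$$y_v(x)=\begin{cases}\operatorname{sgn}\big(F(\sigma_v(x))-\theta_v\big)&v<u,\\ \operatorname{sgn}\big(G(\sigma_v(x))-\theta_v\big)&v>u.\end{cases}$$

Let $y^{\pm}(x)$ be these labels together with $\pm1$ at position $u$, and set

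$$d(x)=\Psi(y^+(x))-\Psi(y^-(x)).$$

None of the random choices depends on $F$ or $G$.

**Lemma 5 (Hybrid identity).** $\ \mathbb E\langle F-G,Kd\rangle=\Lambda\,(A(F)-A(G))$.

*Proof.* Let $A_i$ be the acceptance probability when the first $i$ positions are labelled using $F$ and the rest using $G$. For every $b\in[-1,1]\cap\eta\mathbb Z$, the sign $\operatorname{sgn}(b-\theta_v)$ has mean $b$. Changing the mean of one label from $G(x)$ to $F(x)$ raises its probability of being $+1$ by $(F(x)-G(x))/2$. By Lemma 4,

$$A_i-A_{i-1}=\tfrac12\,\mathbb E\big[\langle F-G,d\rangle\mid u=i\big].$$

Summing over $i$ gives $A(F)-A(G)=\frac P2\mathbb E\langle F-G,d\rangle$. Multiply by $\Lambda$. ∎

**Nested simulation.** The following procedure defines a random Boolean function. We analyze it as a mathematical object first, and implement it in Lemma 7.

> $\mathrm{Sim}(F,r)$, for a soft function $F$ and $0\le r\le R$:
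>
> 1. If $r=0$, return $\operatorname{sgn}(F)$.
> 2. Set $G_1=0$. For $i=1,\dots,M$, using fresh randomness:
>    - let $H_i=\mathrm{Sim}(G_i,r-1)$;
>    - let $d_i$ be a difference function for $F$ and $G_i$;
>    - let $G_{i+1}=\operatorname{clip}\big(G_i+\eta(Kd_i-H_i)\big)$.
> 3. Return $H_I$ for a uniform $I\in[M]$.

Since $Kd_i-H_i$ is integer-valued, every $G_i$ is soft.

**Lemma 6 (Accuracy).** *For every soft $F$,*

$$\mathbb E\langle F,\mathrm{Sim}(F,r)\rangle+\Lambda(1-A(F))\ \ge\ \beta^{1/t}-\kappa-r\kappa/R .$$

*In particular, $\mathbb E\langle f,\mathrm{Sim}(f,R)\rangle\ge\beta^{1/t}-7\kappa$.*

*Proof.* We use induction on $r$. The case $r=0$ is Lemma 3, because $\langle F,\operatorname{sgn}F\rangle=\|F\|_1$.

Let $r\ge1$. Clipping does not increase the distance to $F$, so

$$\|F-G_{i+1}\|_2^2\le\|F-G_i\|_2^2-2\eta\langle F-G_i,Kd_i-H_i\rangle+\eta^2(K+1)^2 .$$

Sum over $i$ and use $\|F-G_1\|_2\le1$. For every outcome of the random choices,

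$$\frac1M\sum_{i=1}^M\langle F-G_i,Kd_i-H_i\rangle\le\frac1{2\eta M}+\frac{\eta(K+1)^2}2\le\frac\kappa R .$$

Take expectations. The choices defining $d_i$ are independent of $G_i$, so Lemma 5 gives

$$\Lambda\big(A(F)-\mathbb EA(G_I)\big)-\mathbb E\langle F,H_I\rangle+\mathbb E\langle G_I,H_I\rangle\le\kappa/R .$$

Equivalently,

$$\mathbb E\langle F,H_I\rangle+\Lambda(1-A(F))\ \ge\ \mathbb E\big[\langle G_I,H_I\rangle+\Lambda(1-A(G_I))\big]-\kappa/R .$$

Condition on $I$ and $G_I$, and apply the induction hypothesis to the bracket. This proves the inequality. The last assertion follows from (1), since $\Lambda\kappa^2=5\kappa$. ∎

**Lemma 7 (Implementation).** *There is an algorithm that makes the random choices of $\mathrm{Sim}(f,R)$ and, with probability at least $1-\kappa$, outputs an oracle-free circuit computing the resulting function. It uses membership queries to $f$ and runs in time $(PM)^{O(R)}\mathsf{poly}(n,m,|D|)$.*

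*Proof.* All random choices can be made in advance. The recursion creates at most $M+\dots+M^R\le2M^R$ difference functions. Say that one has *level* $r$ if it is created directly by a call $\mathrm{Sim}(\cdot,r)$. Give $f$ level $R+1$.

*The dependency graph.* In a call with $r=1$ we have $H_i=\operatorname{sgn}(G_i)$. So $G_i(x)$ and $H_i(x)$ are computed from $d_1(x),\dots,d_{i-1}(x)$. Every function returned anywhere in the recursion is one of these $H_i$.

It follows that, in any call $\mathrm{Sim}(\cdot,r)$ and for $i\le M$, the value $G_i(x)$ is computed from the values at $x$ of at most $M^2$ earlier difference functions. Each of them has level $r$ or level $1$.

A difference function $d$ of level $r$ reads $F$ and $G_i$ at the points $\sigma_v(x)$. Here $F=f$ if $r=R$. Otherwise $F$ is one of the functions $G_{i'}$ of a call $\mathrm{Sim}(\cdot,r+1)$. Draw an edge labelled $\sigma_v$ from $d$ to each difference function, or to $f$, whose value at $\sigma_v(x)$ is needed in this way. The resulting graph has three properties:

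- Edges lead to earlier functions, so the graph is acyclic.
- Every out-degree is at most $\Delta=PM^2$.
- An edge raises the level by at most one.

*Long paths have small images.* Let $q$ be a path with exactly $R$ edges, and let $\tau_q$ be the composition of its resets. The shape of the graph depends only on the indices $I$ and the positions $u$. Condition on these.

The resets on $q$ belong to $R$ distinct difference functions, so they are independent and $p$-strong. Each coordinate therefore survives $\tau_q$ independently, with probability at most $(1-p)^R\le\ell/(en)$. Hence

$$\mathbb E\,|\mathrm{image}(\tau_q)|\le\Big(1+\frac\ell{en}\Big)^n\le2^\ell .$$

The sum of these image sizes over all such paths has expectation at most $W=2M^R\Delta^R2^\ell$. Abort if the sum exceeds $W/\kappa$. This happens with probability at most $\kappa$.

*Filling the tables.* For every path $q$ with $R$ edges, we store the values of its last vertex on $\mathrm{image}(\tau_q)$. Suppose the tables of all paths starting at $d$ are known. Then $d$ can be evaluated at any point by expanding its definition to depth $R$. At depth $R$ we look up a table, and whenever $f$ is reached sooner we query it.

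Process the starting vertices in order of creation. The last vertex of each path is $f$ or an earlier difference function, so it can already be evaluated. All tables are filled in time $\mathsf{poly}(W/\kappa,n,m,|D|)$.

*The circuit.* The function $\mathrm{Sim}(f,R)$ is computed from fewer than $M$ difference functions of level $1$. Every path from level $1$ to $f$ has at least $R$ edges. So expanding these functions to depth $R$ uses only table lookups and no queries. Output this expansion with the tables hardwired. ∎

**Theorem 4 (Learning from a test).** *There is an algorithm that, given $n,t,\delta,\mathrm{Enc},p$, a $\beta$-test $D$ for $\mathcal G(f)$, and membership queries to $f$, outputs with probability at least $1-2^{-n}$ a circuit $h$ with*

$$\langle f,h\rangle\ge\beta^{1/t}-\delta .$$

*It runs in time $(2^\ell tR/\delta)^{O(R)}\,\mathsf{poly}(n,m,|D|)$, where $R=\lceil p^{-1}\ln(en/\ell)\rceil$.*

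*Proof.* Run Lemma 7, and output a constant if it aborts. By Lemma 6, the expected correlation with $f$ is at least $\beta^{1/t}-9\kappa$. Correlations lie in $[-1,1]$, so the correlation is at least $\beta^{1/t}-10\kappa$ with probability at least $\kappa/2$.

Repeat $O(n/\kappa)$ times, estimate each correlation to within $\kappa$ by random queries, and keep the best circuit. With probability at least $1-2^{-n}$, its correlation is at least $\beta^{1/t}-12\kappa$. ∎

To reduce the error, we will choose $t$ using

$$\beta^{1/t}\ge1-\ln(1/\beta)/t.\tag{2}$$

### 3.3 The Speedup Lemma

**Lemma 8 (Speedup Lemma).** *Let $\mathfrak C$ be closed under projections.*

1. *(One Size Bound) Let $\log n\le\ell\le n$. Given a $\beta$-test of size $2^{O(\ell)}$ for $\mathfrak C_\ell[s]$, one can learn $\mathfrak C_n[s]$ to error $(1-\beta)/2+4^{-\ell}$ in time $n^{O(\ell^2)}$. In particular, a learner for $\mathfrak C_\ell[s]$ with error $\gamma$ and non-trivial running time gives error $\gamma+\ell^{-\omega(1)}$.*
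2. *(Low End) $\mathfrak C[\mathsf{poly}]$ is weakly learnable in non-trivial time if and only if it is weakly learnable in time $2^{n^\varepsilon}$ for every $\varepsilon>0$. The same holds with "strongly" on both sides.*
3. *(High End) If $\mathfrak C[2^{n^\varepsilon}]$ has non-trivial learners for some $\varepsilon>0$, then $\mathfrak C[\mathsf{poly}]$ is weakly learnable in time $2^{(\log n)^{O(1)}}$.*
4. *(Error Reduction) If $\mathfrak C$ is also closed under XOR, then non-trivial learners, or just distinguishers, yield strong learners in the time bounds of (2) and (3).*

*Proof.* For item 1, apply Theorem 4 with the identity code, $t=1$ and $\delta=4^{-\ell}$. By closure, $\mathcal G(f)\subseteq\mathfrak C_\ell[s]$. Here $R=O(\ell\log n)$, so the time is $2^{O(\ell R)}=n^{O(\ell^2)}$. For a learner running in non-trivial time, Lemma 2 gives $\beta=1-2\gamma-\ell^{-\omega(1)}$. (If this is not positive, the better constant hypothesis already meets the bound.)

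We may assume $\varepsilon\le1$. For item 2, let the target have size $n^k$, and put $\ell=\lceil n^{\varepsilon/3}\rceil$. Then $n^k\le\ell^{3k/\varepsilon}$, so item 1 applies. The time $n^{O(\ell^2)}$ is at most $2^{n^\varepsilon}$ for large $n$. Since $\ell$ and $n$ are polynomially related, both weak and strong accuracy are preserved. The converse is immediate.

For item 3, take $\ell=\lceil(k\log n)^{1/\varepsilon}\rceil$ instead.

For item 4, either hypothesis gives a $\frac1{8L}$-test. To reach error $\gamma=n^{-a}$, apply Theorem 4 with the identity code, $t=\lceil(\ell+3)/\gamma\rceil$ and $\delta=\gamma$. By (2), the correlation is at least $1-2\gamma$. Since $\ell\le n$, the functions in $\mathcal G(f)$ have size at most $n^{k'}$ for some $k'$ independent of $\ell$. Choose $\ell$ as before, with $k'$ in place of $k$. As $t/\delta=\mathsf{poly}(n)\le2^{O(\ell)}$, the time is still $n^{O(\ell^2)}$. ∎

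**Remark 1.** With depth quantified as in [OS17], every typical class other than $\mathsf{AC}^0$ and $\mathsf{AC}^0[p]$ is closed under XOR. These two are unconditionally learnable in quasi-polynomial time [LMN93, CIKK16]. So item 4 contains the speedups of [OS17]. Items 1–3 also hold for each fixed depth and each fixed pattern of gate types.

### 3.4 The Exact Exponent for General Circuits

Let $k^*\in[1,\infty]$ be the supremum of the $k\ge1$ for which $\mathsf{Circuit}[n^k]$ has non-trivial learners, with $k^*=1$ if there is no such $k$. Let $\lambda(c)$ be the infimum of the $\lambda>0$ for which $\mathsf{Circuit}[n^c]$ is learnable to error $1/10$ in time $2^{O(n^\lambda)}$. The low-end lemma of [OS17] shows that $k^*=\infty$ implies $\lambda(c)=0$.

**Theorem 5 (Optimal Speedup).**

1. *Suppose $\mathsf{Circuit}[n^k]$ has non-trivial learners for some $k>1$. Then $n$-variable circuits of size $S\ge n$ are learnable to error $\gamma$ in time $n^{O(\ell)}$, where $\ell=O\big(((S/\gamma)\log(S/\gamma))^{1/k}\big)$.*
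2. *For every $c\ge1$, we have $\lambda(c)=\min\{1,c/k^*\}$.*

*Proof.* (1) Lemma 2 gives an $\ell^{-a}$-test for $\mathsf{Circuit}_\ell[\ell^k]$, for some constant $a$. Use Spielman's code, $t=\lceil a\ln\ell/\gamma\rceil$ and $\delta=\gamma$. Every function in $\mathcal G(f)$ has size $O(tS+\ell)$. This is at most $\ell^k$ if the constant in the definition of $\ell$ is large enough.

If $\ell>n$, query the whole truth table. Otherwise apply Theorem 4, with $R=O(\log n)$. By (2) the error is at most $\gamma$, and the time is $2^{O(\ell\log n)}$.

(2) Brute force gives $\lambda(c)\le1$, and item 1 gives $\lambda(c)\le c/k$ whenever $1<k<k^*$. This proves the upper bound.

For the lower bound, suppose $\lambda(c)<\lambda<\lambda'<1$. Add dummy variables to an $N$-variable circuit of size $N^{c/\lambda'}$ until it has $n=\lceil N^{1/\lambda'}\rceil$ inputs. Its size is at most $n^c$, so it can be learned to error $1/10$ in time $2^{O(N^{\lambda/\lambda'})}$.

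Fix the dummy variables of the hypothesis at random. The error is then at most $2/5$ with probability at least $3/4$. Repeating and validating gives a non-trivial learner, so $k^*\ge c/\lambda'$. Now let $\lambda'$ tend to $\lambda(c)$. ∎

### 3.5 Equivalences

**Theorem 6 (Algorithmic Equivalences).** *Let $\mathfrak C$ be closed under projections, and let $0\le\gamma<1/2$. The following are equivalent, each being asserted for all constant errors greater than $\gamma$:*

1. *$\mathfrak C[\mathsf{poly}]$ is learnable in time $2^{n^\varepsilon}$ for every $\varepsilon>0$.*
2. *$\mathfrak C[\mathsf{poly}]$ is learnable in non-trivial time.*
3. *$\mathfrak C[\mathsf{poly}]$ is learnable in non-trivial time with membership and equivalence queries.*
4. *$\mathfrak C[\mathsf{poly}]$ has compression algorithms.*

*Moreover, $\mathfrak C[\mathsf{poly}]$ has distinguishers if and only if, for every $\varepsilon>0$, it is learnable with advantage $2^{-n^\varepsilon}$ in time $2^{n^\varepsilon}$.*

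*Proof.* The implications $1\Rightarrow2\Rightarrow3$ are immediate. For $3\Rightarrow4$, answer both kinds of query from the truth table. For $4\Rightarrow1$, compression with error $\gamma'$ gives a $(1-2\gamma'-o(1))$-test by Lemma 2. Apply Lemma 8(1) with $\ell=\lceil n^{\varepsilon/3}\rceil$.

With the same $\ell$, a distinguisher gives advantage $\frac1{16L}-\frac1{L^2}\ge2^{-n^\varepsilon}$. Conversely, apply Lemma 2(1) to the learner for $\varepsilon=1/2$. The resulting $\beta$ is positive, and the proof of that lemma shows that a uniform table is accepted with probability below $1/3$. ∎

In particular, a natural property against any class closed under projections yields a learner of this kind for the same class.

### 3.6 The Closure Assumptions

The following examples are abstract classes. Their size measure is not circuit size.

**Proposition 1 (Limits of the speedup).**

1. *Lemma 8(1) fails for a class closed under restrictions and identification of variables. It also fails for a class closed under restrictions and negation of variables.*
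2. *There is a class closed under projections for which $\mathfrak C[\mathsf{poly}]$ has non-trivial learners, but $\mathfrak C[n]$ cannot be learned to error $1/4$ in time $2^{n/2}$.*

*Proof.* (1) Take the monotone functions and the unate functions, respectively, all with size $1$. The low-degree algorithm learns monotone functions to any constant error in time $2^{O(\sqrt n\log n)}$ [BT96], and it is unaffected by negating inputs. However, learning monotone functions to a small enough constant error requires $2^{\Omega(\sqrt n)}$ queries [BBL98].

(2) For each $N$, let $f_N$ take the value $-1$ independently with probability $1/3$ at each point of $\{0,1\}^N$. Let the functions of size at most $s$ be the projections of the $f_N$ with $N\le s$.

A projection that uses at least $\ell/2$ of its $\ell$ variables is uniform on an image of at least $2^{\ell/2}$ points. There are $(2\ell+2)^N$ projections. By Hoeffding's inequality and the Borel–Cantelli lemma, the following holds almost surely. For all large $\ell$ and all $N\le\ell^{\log\ell}$, every such projection of $f_N$ is within distance $0.4$ of the constant $1$.

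Every other projection depends on fewer than $\ell/2$ variables, each with influence at least $2^{-\ell/2}$. It can be learned exactly in time $2^{\ell/2}\mathsf{poly}(\ell)$ by finding these variables and tabulating. Taking the better of the two hypotheses gives a non-trivial learner.

On the other hand, every fixed hypothesis has expected error at least $1/3$ on $f_n$. By Hoeffding's inequality and a union bound, almost surely no hypothesis described by $2^{n/2}$ bits has error at most $1/4$ for large $n$. ∎

## 4 Learning versus Pseudorandom Functions

Say that $\mathfrak C[\mathsf{poly}]$ *contains exponentially secure pseudorandom functions* if there is a $k$ with the following property. For every $c$ and infinitely many $n$, some distribution on $\mathfrak C_n[n^k]$ cannot be distinguished from a uniform truth table with advantage $1/10$ by circuits of size $2^{cn}$.

**Theorem 7 (Dichotomy).** *If $\mathfrak C$ is closed under projections, exactly one of the following holds:*

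1. *$\mathfrak C[\mathsf{poly}]$ contains exponentially secure pseudorandom functions.*
2. *For every $\varepsilon>0$, $\mathfrak C[\mathsf{poly}]$ is learnable with advantage $2^{-n^\varepsilon}$ by randomized oracle circuits of size $2^{n^\varepsilon}$.*

*Proof.* The proof of Theorem 6 also works non-uniformly. So item 2 is equivalent to the existence of non-uniform distinguishers, and these rule out item 1.

Suppose item 1 fails, and fix $k$ and a large $n$. We use the min-max argument of [OS17]. Every distribution on $\mathfrak C_n[n^k]$ is accepted by some circuit of size $2^{O(n)}$ with probability at least $1/10$ more than the uniform distribution. By the min-max theorem, one mixture of such circuits has this advantage on every $g\in\mathfrak C_n[n^k]$.

There are at most $2^{2^n}$ such $g$. By Hoeffding's inequality, some sample of $O(2^n)$ circuits from the mixture has advantage $1/20$ on all of them. Let $\rho(y)$ be the fraction of the sample that accepts $y$, and let $\mu$ be its mean on uniform $y$. Accept $y$ if $\rho(y)\ge\mu+1/20$.

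This rule accepts the whole class. By Markov's inequality, it accepts a uniform table with probability at most $20/21$. On $n+5$ variables, accept if all $32$ subtables obtained by fixing five variables are accepted. Since $(20/21)^{32}<1/3$, this is a distinguisher for size $(n+5)^{k-1}$. As $k$ was arbitrary, item 2 follows. ∎

## 5 Lower Bounds from One Size Bound

**Theorem 8 (Circuit lower bounds).** *Let $\mathfrak C$ be closed under projections, with $\mathfrak C[s]\subseteq\mathsf{Circuit}[O(s)]$. Let $k\ge1$ and $k'>k^2$. If $\mathfrak C[n^{k'}]$ has non-trivial learners, then $\mathsf{BPE}\not\subseteq\mathfrak C[n^k]$.*

*Proof.* Increasing $k$ slightly, we may take it to be rational. Suppose $\mathsf{BPE}\subseteq\mathfrak C[n^k]$. Below, $\tilde O$ hides powers of $\log n$.

*A hard function.* Let $s=\lceil n^k\log n\rceil$. Following Kannan [Kan82], take the lexicographically first string of a suitable length $O(s\log s)$ that is not a prefix of the truth table of any size-$s$ circuit on $n$ inputs. Pad it with zeros to obtain a function $h_n$. For large $n$, this function is outside $\mathfrak C[n^k]$.

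The definition of $h_n$ quantifies over a constant number of prefixes, circuits, inputs and lists of gate values. So $h_n(x)$ is expressed by a polynomial-time constructible quantified Boolean formula with $q=\tilde O(n^k)$ variables, including $x$.

*Arithmetization.* Apply the quantifier and linearization operators of [She92] to this formula, as in [TV07]. Work over a sufficiently large field $\mathbb F$ of characteristic two and size $\mathsf{poly}(n)$. This gives polynomials $Q_0,\dots,Q_J:\mathbb F^q\to\mathbb F$, with $J$ and all degrees polynomial in $n$, such that:

- $Q_0$ is computable in polynomial time;
- each value of $Q_{j+1}$ is computable in polynomial time from two values of $Q_j$;
- $Q_J$ gives $h_n$ on Boolean inputs.

View the input as $N=q\log|\mathbb F|=\tilde O(n^k)$ bits. Tabulating the polynomials in order computes any of them in time $2^{O(N)}$.

*Learning the polynomials.* Let $\ell=\lceil n/\log^2n\rceil$ and $t=\lceil\log^3n\rceil$, and let $\mathrm{Enc}$ be Spielman's code. Consider the language that maps $(1^n,j,b,\pi_1,\dots,\pi_t,w)$ to the XOR, over $i\le t$, of the $b$-th bit of $Q_j(\pi_i(\mathrm{Enc}(w)))$. Here $w\in\{0,1\}^\ell$, and the $\pi_i$ are projections with $N$ outputs.

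With fields of fixed length, these inputs have between $N$ and $\tilde O(N)$ bits. So the language is in $\mathsf E\subseteq\mathsf{BPE}$, and it has $\mathfrak C$-size $\tilde O(n^{k^2})\le\ell^{k'}$. Fixing everything except $w$ shows that $\mathcal G(f)\subseteq\mathfrak C_\ell[\ell^{k'}]$ whenever $f$ is an output bit of some $Q_j$.

The assumed learner gives an $\ell^{-O(1)}$-test for this set. Apply Theorem 4 with $\delta=1/\log^2n$. By (2), it learns each output bit to error $O(1/\log^2n)$, in time $2^{O(\ell\log N)}=2^{o(n)}$. There are $O(\log n)$ output bits. Hence queries to $Q_j$ yield a circuit of size $2^{o(n)}$ that agrees with $Q_j$ on a $1-o(1)$ fraction of points.

*Computing the hard function.* By self-correction of low-degree polynomials [GS92], polynomially many calls to such a circuit compute $Q_j$ at any given point, with failure probability $2^{-n}$. This answers the queries needed to learn $Q_{j+1}$. The size bound on the new circuit does not depend on the old one.

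Starting from $Q_0$, we reach $Q_J$ in time $2^{o(n)}$, with total failure probability $o(1)$. So $(h_n)\in\mathsf{BPE}$, a contradiction. ∎

## 6 Open Problems and Further Research Directions

**• The Quadratic Loss.** Can $n^{O(\ell^2)}$ in Lemma 8 be improved to $n^{\tilde O(\ell)}$? This would give an optimal speedup, at a fixed error, for every class closed under projections.

**• Error Reduction at a Fixed Depth.** Proposition 1 rules out a general passage from weak to strong learning. Does it hold for threshold circuits of each fixed depth?

**• Lossless Lower Bounds.** Does a non-trivial learner for $\mathfrak C[n^{k+\varepsilon}]$ already imply $\mathsf{BPE}\not\subseteq\mathfrak C[n^k]$?
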